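# The Price of Adaptive Proximity: High-Accuracy Rest Points of FedADM Cost $\varepsilon^{-\Theta(\min\{\kappa,n,d\})}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedADM replaces the fixed proximal coefficient of FedProx by one Lagrange multiplier per learner, tuned to hold each local model within a tolerance $\xi$ of the global model. We determine how fast any method can find the rest points of this scheme. Consider $n$ learners in dimension $d$, with smooth strongly convex losses of condition number $\kappa$ and exact local solves. Let $k=\min\{\kappa,n,d\}$ exceed an absolute constant. Call $w$ an $\varepsilon$-rest point if the $\xi$-constrained local models average to within $\varepsilon\xi$ of $w$.

For $\varepsilon\le k^{-C}$, we prove that every randomized protocol needs $\varepsilon^{-\Omega(k)}$ bits to find such a point, even if all local minimizers lie within $\xi/\varepsilon$ of the origin. On the same class, and for sufficiently small $\varepsilon$, we give an algorithm that uses $\varepsilon^{-O(k)}$ rounds of vector-sized messages. With fixed coefficients, $O(\kappa\log(\kappa/\varepsilon))$ rounds suffice. Adapting the coefficients therefore moves the condition number into the exponent. These results concern convergence of the iteration, not the gap in global loss.

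## 1 Introduction

When federated data are heterogeneous, local models drift apart between aggregations. FedProx (Li et al., 2020) limits the drift with a quadratic penalty. FedADM (Anonymous) reads that penalty as the Lagrangian of a constraint $\|w_i-w\|\le\xi$ and adjusts each learner's coefficient by dual ascent.

The analysis of FedADM bounds the loss gap in terms of the multipliers that the run produces. Its evidence that the multipliers stabilize is experimental. If they stabilize slowly, one might hope to repair this with momentum, a better dual step size, or a different aggregation schedule. This leads to the following question.

**Question 1** *How much communication does it take to reach a state in which the global model and the adaptive proximal coefficients are both at rest?*

At their optimal values, the multipliers make every constrained learner move the same distance. The server then averages directions, and such an average need not be the gradient of any function. Strong convexity limits how complicated it can be, and we determine that limit. For smooth strongly convex losses and large enough $k=\min\{\kappa,n,d\}$, our contributions are:

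- *Lower Bound for All Protocols*: For $\varepsilon\le k^{-C}$, finding an $\varepsilon$-rest point takes $\varepsilon^{-\Omega(k)}$ bits (Theorem 1). Local computation and message content are unrestricted.
- *Effective Dimension*: We prove a dimension-free inequality that bounds how far the averaged update is from being monotone (Lemma 4.3). It lets a search proceed as though there were only $O(\kappa)$ dimensions.
- *Matching Algorithm*: If the local minimizers have norm at most $\xi/\varepsilon$ and $\varepsilon$ is small enough, $\varepsilon^{-O(k)}$ rounds suffice (Theorem 2 and Corollary 1).

## 2 Related Work

**Fixed Points of Federated Methods** The fixed points of FedProx minimize a sum of Moreau envelopes (Pathak & Wainwright, 2020), so finding them is a convex problem. Other local updates can be non-conservative (Charles & Rush, 2022), and non-affine aggregation can destroy monotonicity (Boudou et al., 2026). We quantify the communication cost of such a failure. By comparison, the round lower bounds of Arjevani & Shamir (2015) for minimization are of order $\sqrt\kappa\log(1/\varepsilon)$ and assume a span condition.

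**Directional Equilibria** The closest earlier work is in social choice. A point where normalized gradients sum to zero is a directional equilibrium (Hylland & Zeckhauser, 1979; Chung & Duggan, 2018). Garg et al. (2019) study updates in which each voter optimizes over a ball. They prove convergence for special utility classes and describe convergence in general as open. Our lower bound also applies to directional equilibria, and rules out a rate polynomial jointly in $\kappa,n,d$ and $1/\varepsilon$. We know of no earlier communication lower bound for them.

**Communication Complexity of Fixed Points** Hirsch et al. (1989) proved query lower bounds for Brouwer's problem by hiding a long path in a vector field. Communication versions are due to Roughgarden & Weinstein (2016), Babichenko & Rubinstein (2017), Göös & Rubinstein (2018) and Ganor et al. (2019). The last gives $2^{\Omega(m)}$ bits for the mean of two maps in dimension $m$. Lemma 4.1 adapts these methods to track accuracy as well as dimension.

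The main new steps are Lemmas 4.2 and 4.3. The first borrows the imitation device of McLennan & Tourky (2005) and is in the spirit of Debreu (1974). The second is analogous to the squeezing property of dissipative equations (Foias & Temam, 1979).

## 3 Federated Optimization: Methods

A server without data communicates with $n$ equally weighted learners. Learner $i$ knows $F_i:\mathbb R^d\to\mathbb R$. In each round the server sends arbitrary messages and each learner returns a bit string. Computation and shared randomness are free. A protocol must succeed with probability at least $2/3$ on every instance, and we count only the bits sent by learners. The letters $c,C$ and all implied constants are absolute.

**Assumption 1** *Each $F_i$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa\ge2$. Its minimizer $w_i^\circ$ satisfies $\|w_i^\circ\|\le D$.*

### 3.1 Fixed Proximal Coefficients

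For $\mu\ge0$, let
$$\operatorname{prox}_i^\mu(w)=\arg\min_z\Big\{F_i(z)+\tfrac\mu2\|z-w\|^2\Big\}.$$
With fixed coefficients $\mu_1,\dots,\mu_n$, FedProx is at rest at the zero of
$$T(w)=\frac1n\sum_i\big(w-\operatorname{prox}_i^{\mu_i}(w)\big).$$
By standard properties of Moreau envelopes, $T$ is the gradient of a $\lambda$-strongly convex, $\kappa\lambda$-smooth function, where $\lambda=\frac1n\sum_i(1+\mu_i)^{-1}$. Also $\|T(0)\|\le D$.

The step $w\leftarrow w-T(w)/(\kappa\lambda)$ contracts by $1-1/\kappa$. If it starts at $0$ and $T$ is evaluated to accuracy $\delta$, then
$$\operatorname{dist}\big(w,T^{-1}(0)\big)\le2\delta/\lambda\quad\text{after }\lceil\kappa\log(2+D/\delta)\rceil\text{ rounds}.\tag{1}$$
In particular, for $D=\xi/\varepsilon$, reaching $\|T(w)\|\le\varepsilon\xi$ takes $O(\kappa\log(\kappa/\varepsilon))$ rounds.

### 3.2 Definitions for Adaptive Coefficients

With exact local solves, a round of FedADM from a state $(w,\mu)$ with $\mu\ge0$ is
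$$w_i=\operatorname{prox}_i^{\mu_i}(w),\qquad w^+=\frac1n\sum_iw_i,\qquad \mu_i^+=\mu_i+\alpha\big(\|w_i-w^+\|-\xi\big).\tag{2}$$
The multipliers aim at the constrained local models $b_i(w)=\arg\min_{\|z-w\|\le\xi}F_i(z)$. Put
$$u_i(w)=\frac{w-b_i(w)}\xi,\qquad u(w)=\frac1n\sum_iu_i(w),\qquad g_i(w)=\nabla F_i(b_i(w)),\qquad \ell_i(w)=\xi+\|g_i(w)\|.$$
The optimality conditions give
$$g_i=\|g_i\|\,u_i,\qquad\|u_i\|\le1,\tag{3}$$
and $b_i(w)$ is the proximal point for the multiplier $\|g_i(w)\|/\xi$.

**Definition 1 (Rest Point)** *A model $w$ is an $\varepsilon$-rest point if $\|u(w)\|\le\varepsilon$.*

**Definition 2 (Settled State)** *A state $(w,\mu)$ is $\varepsilon$-settled if the round (2) has $\|w^+-w\|\le\varepsilon\xi$ and, for each $i$, either $|\mu_i^+-\mu_i|\le\alpha\varepsilon\xi$ or $\mu_i^+\le\mu_i=0$.*

The last alternative allows slack constraints. An exact rest point, together with its multipliers, is $0$-settled. Appendix A proves the following converse.

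**Lemma 3.1** *Under Assumption 1, if $(w,\mu)$ is $\varepsilon$-settled, then $w$ is a $3\sqrt\kappa\,\varepsilon$-rest point.*

## 4 Theoretical Analysis

The analysis has two parts. We first encode a hard fixed-point problem in convex losses. We then bound the non-monotonicity of $u$ and turn that bound into an algorithm.

### 4.1 Lower Bound Analysis

Let $\Pi$ clip each coordinate to $[-q,q]$. For a vector field $V$ on $[-q,q]^m$, define
$$\operatorname{res}_V(x)=\|\Pi(x+V(x))-x\|_\infty.$$

**Lemma 4.1** *There are constants $\eta>0$ and $m_0\ge5$ such that the following holds for all integers $q\ge m\ge m_0$. Two parties hold fields $V^+,V^-:[-q,q]^m\to\mathbb R^m$, with values and Lipschitz constants bounded by $q^{O(1)}$. Finding $x$ with $\operatorname{res}_{V^++V^-}(x)\le\eta$ requires $q^{m/8}$ bits of randomized communication in the worst case.*

The proof is in Appendix B. The next lemma transfers this problem to FedADM using a condition number that is only linear in $m$.

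**Lemma 4.2** *Let $V^\pm$ be as in Lemma 4.1. Suppose $\min\{\kappa,n,d\}\ge41m$, $\xi>0$ and $\varepsilon\le q^{-C}$. Then there are losses satisfying Assumption 1 with $D=\xi/\varepsilon$ such that:*

1) *each loss depends on at most one of $V^+,V^-$;*

2) *a map independent of $V^\pm$ sends every $\varepsilon$-rest point in $\mathbb R^d$ to a point $x$ with $\operatorname{res}_{V^++V^-}(x)\le\eta$.*

The construction adds a large linear term to each loss, and these terms cancel in the global loss. A learner's multiplier absorbs every small force parallel to its own linear term, so each learner effectively ignores one coordinate. Different coordinates then minimize different sums of losses, as the players of a game do. Appendix C gives the details.

**Theorem 1 (Lower Bound)** *Let $k=\min\{\kappa,n,d\}\ge C$, $\xi>0$ and $\varepsilon\le k^{-C}$. Every protocol that finds an $\varepsilon$-rest point under Assumption 1 with $D=\xi/\varepsilon$ sends at least $\varepsilon^{-ck}$ bits in the worst case.*

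*Proof.* Take $m=\lfloor k/41\rfloor$, and let $q$ be the largest integer allowed by Lemma 4.2. Then $q\ge m\ge m_0$ and $q=\varepsilon^{-\Omega(1)}$. The two parties divide the learners between them and exchange the learners' messages. Both simulate the server. This solves the problem of Lemma 4.1, so it takes at least $q^{m/8}$ bits. ∎

### 4.2 A Matching Algorithm

Lemma 4.2 spends a constant amount of condition number on each hard dimension. The following inequality explains why this is unavoidable.

**Lemma 4.3** *Under Assumption 1, let $w,w^*\in\mathbb R^d$, $\Delta=w-w^*$ and $r=\|\Delta\|$. Write stars for quantities at $w^*$, and put $t_i=\|u_i-u_i^*\|$. Then*
$$|\ell_i-\ell_i^*|\le\kappa r,\qquad \ell_i^*t_i\le4\kappa r,\tag{4}$$
$$\langle u_i-u_i^*,\Delta\rangle\ \ge\ \frac{rt_i}{24\sqrt\kappa}+\frac{r^2/12-\kappa\langle u_i,\Delta\rangle^2}{\ell_i^*}.\tag{5}$$
*Moreover, an exact rest point of norm at most $(\kappa+1)D+\xi$ exists.*

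The proof is in Appendix D. To see how (5) is used, average it over learners with $w^*$ a rest point. Either $u$ has cosine $\Omega(\kappa^{-1/2})$ with $\Delta$, or the vectors $u_i$ have this correlation in weighted mean square. In both cases the server can guess a useful direction, and $O(\kappa)$ correct guesses halve the distance to $w^*$.

**Algorithm 1** One trial of the rest-point search. Here $\theta=1/(100\sqrt\kappa)$ and $\mathcal L=\log(\kappa(2+D/\xi)/\varepsilon)$.

1. Draw a scale $s\in\{2^j\xi:0\le j\le C\mathcal L\}$ and a learner $I$, both uniformly. Set $w$ to $w_I^\circ$, rounded to accuracy $\xi$. Set $\varrho=3s$.
2. While $\varrho\ge\varepsilon s/(100\kappa)$:
   - Each learner sends $\tilde u_i$ in the unit ball with $\|\tilde u_i-u_i(w)\|\le\theta\varepsilon/10$, and $\tilde\ell_i\in[\ell_i(w),2\ell_i(w)]$.
   - Let $\tilde u=\frac1n\sum_i\tilde u_i$. If $\|\tilde u\|\le3\varepsilon/4$, output $w$ and stop.
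   - Define probabilities $\pi_i\propto1/\max(\tilde\ell_i,s)$. Choose $v$ by one of three equally likely rules:
     - (a) $v=\tilde u/\|\tilde u\|$.
     - (b) $v=\pm\tilde u_i$, with $i\sim\pi$ and a uniform sign.
     - (c) $v=\frac14\sum_i\sqrt{\pi_i}\,Z_i\tilde u_i$, with independent standard normal $Z_i$. Replace $v$ by $0$ if $\|v\|>1$.
   - Set $w\leftarrow w-\theta\varrho v/2$ and $\varrho\leftarrow\varrho\sqrt{1-\theta^2/4}$.

**Theorem 2 (Upper Bound)** *Under Assumption 1, for every $\xi>0$ and $\varepsilon\le1/2$, an $\varepsilon$-rest point can be found in*
$$\min\Big\{\mathcal L\,(\kappa^{\log\kappa}/\varepsilon)^{C\kappa},\ \ \mathcal L\,(\kappa/\varepsilon)^{Cd},\ \ (\kappa\mathcal L/\varepsilon)^{Cn}\Big\}$$
*rounds, with $O(d(\mathcal L+\log d))$ bits per learner per round.*

The first bound comes from repeating Algorithm 1 and does not depend on $n$ or $d$. The other two come from guessing the model or the multipliers. The proof is in Appendix E.

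## 5 Consequences for FedADM

**Corollary 1 (Optimal Exponent)** *Let $k=\min\{\kappa,n,d\}\ge C$ and $\varepsilon\le(nd\,\kappa^{\log\kappa})^{-C}$. Under Assumption 1 with $D=\xi/\varepsilon$, and with messages of $Cd\log(1/\varepsilon)$ bits, the optimal number of rounds for finding an $\varepsilon$-rest point is $\varepsilon^{-\Theta(k)}$.*

*Proof.* In this range, $\mathcal L$, $\kappa$, $\kappa^{\log\kappa}$ and the total number of bits per round are all at most $1/\varepsilon$. Apply Theorems 1 and 2. ∎

**Resource Budget:** Suppose an aggregation costs $b$ and carries $L$ bits per learner. Let $k\ge C$ and $3\sqrt\kappa\,\varepsilon\le k^{-C}$. By Lemma 3.1 and Theorem 1, returning an $\varepsilon$-settled state requires a worst-case budget
$$R\ \ge\ \frac{b}{nL}\,\big(3\sqrt\kappa\,\varepsilon\big)^{-ck}.$$
This holds for every dual step size, aggregation schedule and server optimizer, even if local updates are free.

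**Loss Dissimilarity:** In the hard instances, $F_i-F$ grows at most linearly, while $F=\frac1n\sum_iF_i$ grows quadratically. Adding a large common constant therefore gives $\frac1n\sum_iF_i^2\le B^2F^2$ everywhere, for any prescribed $B>1$. It does not change the rest points. So FedADM's diagnostics $B_k\approx1$ and $H_k=0$ do not exclude these instances.

**Normalized Gradients:** Appendix C uses only (3) and the fact that $g_i$ is a gradient taken within distance $\xi$ of $w$. Theorem 1 therefore also holds with $g_i=\nabla F_i(w)$, that is, for approximate directional equilibria.

**Scope:** FedADM also discards an aggregate that fails to lower the loss. This can freeze $w$ while the local models still average to a different point, and we do not count such a state as settled. Our results do not contradict bounds on the loss gap.

## 6 Conclusion

For smooth strongly convex losses and large enough $\min\{\kappa,n,d\}$, finding a high-accuracy rest point of FedADM takes $\varepsilon^{-\Theta(\min\{\kappa,n,d\})}$ rounds when $D=\xi/\varepsilon$. Fixed coefficients need only $O(\kappa\log(\kappa/\varepsilon))$ rounds. A general guarantee of fast settling thus requires different rest points or stronger assumptions. The constant in the exponent and the complexity at constant $\varepsilon$ remain open.

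## References

Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017.

T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

H. Chung and J. Duggan. Directional equilibria. *Journal of Theoretical Politics*, 2018.

G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1974.

C. Foias and R. Temam. Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations. *J. Math. Pures Appl.*, 1979.

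A. Ganor, Karthik C. S., and D. Pálvölgyi. On communication complexity of fixed point computation. arXiv:1909.10958, 2019.

N. Garg, V. Kamble, A. Goel, D. Marn, and K. Munagala. Iterative local voting for collective decision-making in continuous spaces. *JAIR*, 2019.

M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018. arXiv:1805.06387.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

A. Hylland and R. Zeckhauser. A mechanism for selecting public goods when preferences must be elicited. Harvard discussion paper, 1979.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

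A. McLennan and R. Tourky. From imitation games to Kakutani. Manuscript, 2005.

R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

T. Roughgarden and O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.

## Appendix A: Proof of Lemma 3.1

Let $z=\operatorname{prox}_i^\mu(w)$, $z'=\operatorname{prox}_i^{\mu'}(w)$ and $h=z'-z$. Subtracting the optimality conditions gives
$$G:=\nabla F_i(z')-\nabla F_i(z)+\mu'h=(\mu-\mu')(z-w).$$
Strong convexity gives $\langle G,h\rangle\ge(1+\mu')\|h\|^2$, so
$$\|z'-z\|\le\frac{|\mu-\mu'|}{1+\mu'}\|z-w\|.\tag{6}$$
Cocoercivity gives $\langle G,h\rangle\ge\|G\|^2/(\kappa+\mu')$. Together, the two lower bounds imply $\langle G,h\rangle\ge\|G\|\|h\|/\sqrt\kappa$. For $\mu>\mu'$, the vector $G$ is a positive multiple of $z-w$, and hence
$$\|z'-w\|\ge\|z-w\|+\|z'-z\|/\sqrt\kappa.\tag{7}$$

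Now take an $\varepsilon$-settled state. We have
$$\|w_i-w\|\le\|w_i^\circ-w\|,\qquad \|b_i-w\|=\min(\xi,\|w_i^\circ-w\|).$$
Under either alternative of Definition 2, $\|w_i-w\|$ and $\|b_i-w\|$ therefore differ by at most $2\varepsilon\xi$. By (7), $\|w_i-b_i\|\le2\sqrt\kappa\,\varepsilon\xi$. Averaging gives $\|u(w)\|\le(1+2\sqrt\kappa)\varepsilon$. ∎

## Appendix B: Proof of Lemma 4.1

We use the following result of Göös & Rubinstein (2018, Lemmas 3 and 4), which builds on Göös & Pitassi (2014).

**End-of-Line.** *There are a finite alphabet $\Sigma$ and a map $\phi:\Sigma^2\to\{0,1\}$ with the following property. For every large $N$ there is a digraph of bounded degree on at most $N$ vertices for which this task needs $\tilde\Omega(N)\ge\sqrt N$ bits of randomized communication. Two parties hold symbols $\alpha_e$ and $\beta_e$, respectively, for each edge $e$. The edge is present if $\phi(\alpha_e,\beta_e)=1$. They must find a solution: vertex $1$, if its in- and out-degrees in the present subgraph are not $(0,1)$, or any other non-isolated vertex whose degrees are not $(1,1)$.*

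Their statement also accepts isolated vertices. Excluding them can only make the task harder.

**The field.** Take $N=q^h$. Give the vertices distinct codes $\bar v\in\{0,\dots,q-1\}^h$, with $\bar1=0$. Write $x=(\rho,t,y)\in[-q,q]^{2+2h}$, where $y$ consists of two blocks of length $h$.

A *piece* is an edge or a vertex, and a vertex is its own tail and head. For a piece $j$ with tail $v$ and head $v'$, set
$$\gamma_j(t)=(\bar v,\bar v)\ \text{ for }t\le-1,\qquad\gamma_j(0)=(\bar v,\bar v'),\qquad\gamma_j(t)=(\bar v',\bar v')\ \text{ for }t\ge1,$$
and interpolate linearly. Define
$$\nu_j(x)=\big(\max(|t|,|\rho|)-2,\ \gamma_j(t)-y\big),$$
except that vertex $1$ has $\nu_1(x)=(-t-2,-y)$.

Let $\omega(\rho)$ be $\rho$ clipped to $[0,1]$. Put $\omega_j=\omega(\rho)$ for vertices and $\omega_j=1-\omega(\rho)$ for edges. Let $z_j=1$ for present edges, non-isolated vertices and vertex $1$, and let $z_j=0$ otherwise. Define
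$$\chi_j=\omega_j\,(1-4\|\nu_j\|_\infty)_+,\qquad X=\sum_jz_j\chi_j,\qquad \Psi=\Big(1-2X,\ \sum_jz_j\chi_j\nu_j+(\rho-3)_+\nu_1\Big).$$

Let $v(x)$ be the vertex, if any, whose code is obtained by rounding the first block of $y$ when $t\le0$, or the second block when $t>0$. The construction has a *locality* property: if $\|y-\gamma_j(t)\|_\infty<1/2$, then $v(x)$ is the tail of $j$ when $t\le0$ and its head when $t>0$.

**Claim.** If $\operatorname{res}_\Psi(x)\le1/100$, then $v(x)$ is a solution.

If $X<1/4$ and $\rho<4$, the $\rho$-coordinate has residual above $1/2$. So this case is excluded.

Suppose $\rho\ge3$. Only vertex $1$ contributes, and the $(t,y)$-part of $\Psi$ is $(X+\rho-3)\nu_1$. Note that $(t,y)+\nu_1=(-2,0)$ lies in the cube.

- If $X>3/4$, the $\rho$-coordinate has residual above $1/2$.
- If $X\le3/4$ and $X+\rho-3\ge1/4$, then $\|\nu_1\|_\infty\ge1/16$ and the residual is at least $1/64$.
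- Otherwise $X<1/4$ and $\rho<4$, which was excluded.

Thus $\rho<3$ and $X\ge1/4$. Some $\chi_j$ is positive, so $x$ is at distance at least $3/4$ from the boundary of the cube. Hence $\|\Psi(x)\|_\infty\le1/100$.

Suppose $v=v(x)$ is not a solution. If $v=1$ and $t>0$, locality gives $X=0$, a contradiction. Otherwise $z_v=1$, and exactly one present edge $e$ leaves $v$ (if $t\le0$) or enters $v$ (if $t>0$). By locality, only $v$ and $e$ contribute.

For $\rho\notin(0,1)$, one of $\omega_v,\omega_e$ is $1$ and the other is $0$. For $\rho\in(0,1)$, positivity of $X$ forces $|t|>7/4$, where $\nu_v=\nu_e$. In both cases $\Psi=(1-2X,X\nu)$ for a vector $\nu$ with $X=1-4\|\nu\|_\infty$. Then $|1-2X|\le1/100$ gives $\|X\nu\|_\infty=X(1-X)/4>0.06$. This contradiction proves the claim.

**Splitting the field.** Write $\Psi=\Psi_0+\sum_jz_jW_j$, where $\Psi_0$ and $W_j=\chi_j\cdot(-2,\nu_j)$ are public. Each $z_j$ is a function $z_j(\alpha_j,\beta_j)$ of the parties' symbols on $O(1)$ edges.

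Colour the pieces with $O(1)$ colours so that pieces sharing a vertex differ. Let $\hat\chi_j=\omega(2-4\|y-\gamma_j(t)\|_\infty)$. It equals $1$ wherever $\chi_j>0$. By locality, at most one piece of each colour has $\hat\chi_j>0$ at any point.

For each pair $l$ consisting of a colour and a possible value $a$ of $\alpha_j$, sum over the pieces of that colour to define
$$A_l=\sum_{j:\,\alpha_j=a}\hat\chi_j,\qquad B_l=\sum_jz_j(a,\beta_j)W_j.$$
Then $A_l\in[0,1]$, $\|B_l\|_\infty\le2$ and $\Psi=\Psi_0+\sum_lA_lB_l$.

There are $r=O(1)$ indices $l$. Adding a zero term if parity requires it, choose $h$ so that $m=2+2h+r$. On pairs $(x,s)\in[-q,q]^m$, put
$$V^+=(0,\ A(x)-s),\qquad V^-=\Big(\Psi_0(x)+\sum_ls_lB_l(x),\ 0\Big).$$
Each party knows its own field. Only $O(1)$ summands are nonzero at any point, so values and Lipschitz constants are at most $q^{O(1)}$.

A residual of at most $\eta$ forces $\|s-A(x)\|_\infty\le\eta$, and then $\operatorname{res}_\Psi(x)\le(1+2r)\eta$. For a small constant $\eta$, the claim yields a solution. Finally, $\sqrt N=q^{h/2}\ge q^{m/8}$ when $m_0$ is large. ∎

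## Appendix C: Proof of Lemma 4.2

Replacing every $F_i$ by $2s^2F_i(\cdot/s)$ rescales rest points, minimizers and the tolerance by $s$, and doubles all curvatures. It therefore suffices to construct $\frac12$-strongly convex losses for one convenient value of $\xi$.

**The losses.** Convolve $V^\pm\circ\Pi$ with a Gaussian of width $q^{-O(1)}$. This gives smooth fields $\tilde V^\pm$ that are within $\eta/4$ of $V^\pm\circ\Pi$ in each coordinate. Their values and first two derivatives are at most $q^{O(1)}$. Put $V=V^++V^-$ and $\tilde V=\tilde V^++\tilde V^-$.

Call the first $2m$ coordinates of $w$ $(p,x)\in\mathbb R^m\times\mathbb R^m$. Pair $p_l$ with $x_l$, and write $l'$ for the partner of an index $l\le2m$. In this appendix, $w_l$ denotes a coordinate of $w$.

Let $\mathcal H$ be the Huber function with $\mathcal H'=\Pi$. Let $\zeta$ be smooth, with $\zeta(t)=t$ on $[-2q,2q]$, $|\zeta|\le3q$ and $|\zeta'|,|\zeta''|\le1$. Define
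$$E_l^\pm(w)=-\zeta(p_l)\tilde V_l^\pm(x)\quad(l\le m),\qquad E_l^\pm=0\quad(m<l\le2m).$$

Write $n=4mJ+n'$ with $J\ge1$ and $3\le n'\le4m+2$. Put $\lambda=(n-2J)/(2J)\le4m$. Each loss has the form
$$F_i(w)=Q_i(w)-\Lambda\langle a_i,w\rangle,\qquad\|a_i\|=1.$$
For each $l\le2m$ and each sign, $J$ learners have $a_i=\pm e_l$ and
$$Q_i=\tfrac12\|w\|^2+\lambda\,\mathcal H(w_{l'}-2w_l)+2\lambda\sigma\Big(\frac1{2m-1}\sum_{j\le2m}E_j^\pm-E_l^\pm\Big).\tag{8}$$
The other $n'$ learners have $Q_i=\frac12\|w\|^2$. Their vectors $a_i$ form a regular polygon in coordinates $2m+1$ and $2m+2$. With $P_i=I-a_ia_i^\top$, we have
$$\sum_ia_i=0,\qquad\frac1n\sum_iP_i\succeq\frac12I.\tag{9}$$

Choose $\sigma=q^{-C_1}$ so small that $\sigma\|\tilde V\|_\infty\le1$ and the last term of (8) has gradient norm at most $1$ and Hessian norm at most $1/2$. Each $Q_i$ is then $\frac12$-strongly convex and $(20m+\frac32)$-smooth. Its condition number is at most $41m$, and $\|\nabla Q_i(w)-w\|\le10q^2$ everywhere.

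Take $\xi=q^{-C_2}$ and $\Lambda=1/\xi$, with $C_2$ large compared with $C_1$. The hypothesis on $\varepsilon$ lets us assume $\varepsilon\le\xi^2/2$. Then $\|w_i^\circ\|\le\Lambda+10q^2\le\xi/\varepsilon$, as required.

**Step 1: every approximate rest point is near the origin.** Let $\|u(w)\|\le\varepsilon$. Write $g_i=y_i-\Lambda a_i$, where $y_i=\nabla Q_i(b_i(w))$. Then $\|y_i-w\|\le M:=11q^2$. By (3),
$$\langle u_i,w\rangle\ge\|g_i\|-\|g_i-w\|\ge\|w-\Lambda a_i\|-\Lambda-2M.$$
A difference of squares gives
$$\|w-\Lambda a_i\|-\big(\Lambda-\langle a_i,w\rangle\big)\ge\frac{\|P_iw\|^2}{2(\Lambda+\|w\|)}.$$
Averaging and using (9), we obtain
$$\varepsilon\|w\|\ge\frac{\|w\|^2}{4(\Lambda+\|w\|)}-2M.$$
For large $C_2$, this makes $(\|w\|+M)/\Lambda$ smaller than any prescribed absolute constant.

We may therefore expand $u_i=g_i/\|g_i\|$ as $-a_i+P_iy_i/\Lambda+O(\|y_i\|^2/\Lambda^2)$. Averaging gives
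$$\Lambda u(w)=\frac1n\sum_iP_iy_i+O\big((\|w\|+M)^2/\Lambda\big).\tag{10}$$
The error term is at most $(\|w\|+M)/4$. By (9), the main term has norm at least $\|w\|/2-M$. Since $\Lambda\varepsilon\le1$, it follows that $\|w\|\le6M$.

Substitute this bound into (10), and use $\|y_i-\nabla Q_i(w)\|\le21m\xi$. The result is
$$\Xi(w):=\frac1n\sum_iP_i\nabla Q_i(w),\qquad\|\Xi(w)\|=O(q^4\xi).\tag{11}$$

**Step 2: computing $\Xi$.** For $l\le2m$, the quantity $n\Xi_l$ is the sum of $\partial_lQ_i$ over the learners with $a_i\ne\pm e_l$.

- The quadratic terms contribute $(n-2J)w_l=2J\lambda w_l$.
- The Huber terms contribute $2J\lambda\,\Pi(w_l-2w_{l'})$, all from the learners with index $l'$.
- The last terms contribute $2J\lambda\sigma\,\partial_l(E_l^++E_l^-)$, because $\sum_{j\ne l}\big(\frac1{2m-1}\sum_{j''}E_{j''}^\pm-E_j^\pm\big)=E_l^\pm$.

Put $\varphi(a,b)=a+\Pi(a-2b)$. Since $2J\lambda/n\ge1/2$, (11) gives, for some $\delta=O(q^4\xi)\le1$ and all $l\le m$,
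$$|\varphi(x_l,p_l)|\le\delta,\qquad\big|\varphi(p_l,x_l)-\sigma\zeta'(p_l)\tilde V_l(x)\big|\le\delta.\tag{12}$$

**Step 3: decoding.** As a function of $a$, $\varphi(a,b)$ has slopes in $[1,2]$ and vanishes at $a=\Pi(b)$. Hence $\varphi(a,b)=\vartheta\cdot(a-\Pi(b))$ for some $\vartheta\in[1,2]$ depending on $a$ and $b$.

Let $\hat x=\Pi(p)$. The first inequality in (12) gives $\|x-\hat x\|_\infty\le\delta$. The second gives $|p_l|\le q+2$, so $\zeta'(p_l)=1$. It then gives
$$|\tilde V_l(x)-N_l|\le3\delta/\sigma,\qquad\text{where }N_l=\vartheta_l(p_l-\hat x_l)/\sigma\text{ and }\vartheta_l\in[1,2].$$
Each $N_l$ is a positive multiple of $p_l-\Pi(p_l)$, so $\Pi(\hat x+N)=\hat x$. Therefore
$$\operatorname{res}_V(\hat x)\le\|V(\hat x)-N\|_\infty\le\eta/2+q^{O(1)}\delta+3\delta/\sigma\le\eta$$
when $C_2$ is large. The map $w\mapsto\Pi(p)$ proves the lemma. ∎

## Appendix D: Proof of Lemma 4.3

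Drop the index $i$. Put $h=b-b^*$ and $e=\xi(u-u^*)$, so that $\Delta=h+e$. Let $P=\langle g-g^*,h\rangle^{1/2}$. Strong convexity and cocoercivity give
$$\|h\|\le P,\qquad\|g-g^*\|\le\sqrt\kappa P.$$
By (3), $\langle g-g^*,e\rangle\ge0$. Thus $P^2\le\langle g-g^*,\Delta\rangle\le\sqrt\kappa Pr$. This gives $P\le\sqrt\kappa\,r$ and $|\ell-\ell^*|\le\kappa r$.

Equation (3) also gives the identity
$$\ell^*(u-u^*)=(g-g^*)-(\|g\|-\|g^*\|)u+e.\tag{13}$$
Hence $\ell^*t\le2\sqrt\kappa P+\|e\|$. Since $\|e\|\le r+P$, this completes (4).

Let $a=\langle u,\Delta\rangle$ and $Z=P+\|e\|$. Taking the inner product of (13) with $\Delta$ gives
$$\begin{aligned}\ell^*\langle u-u^*,\Delta\rangle&\ge P^2-\sqrt\kappa P|a|-P\|e\|+\|e\|^2\\&\ge\tfrac14P^2+\tfrac12\|e\|^2-\kappa a^2\ \ge\ \tfrac16Z^2-\kappa a^2.\end{aligned}$$
We have $Z\ge r$ and $Z\ge\ell^*t/(2\sqrt\kappa)$. So $Z^2/6\ge r^2/12+r\ell^*t/(24\sqrt\kappa)$, which proves (5).

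For existence, suppose $\|w\|>(\kappa+1)D+\xi$. Then $\|b_i-w_i^\circ\|>\kappa D$, and
$$\langle g_i,b_i\rangle\ge\|b_i-w_i^\circ\|\big(\|b_i-w_i^\circ\|-\kappa D\big)>0.$$
It follows that $\langle u_i,w\rangle=\langle u_i,b_i\rangle+\xi>0$ for every $i$. The average field is continuous by (4). Brouwer's theorem gives it a zero, which must lie in the stated ball. ∎

## Appendix E: Proof of Theorem 2

Fix a rest point $w^*$ from Lemma 4.3. Since $\ell_i(w_i^\circ)=\xi$, (4) gives $\xi\le\ell_i^*\le\xi e^{O(\mathcal L)}$. Strong convexity gives $\|w_i^\circ-w^*\|\le\ell_i^*$. Every point that passes the stopping test is an $\varepsilon$-rest point, so it suffices to bound from below the probability that a trial stops.

**Initialization.** Let $\varepsilon'=\theta\varepsilon/3$. Let $s$ be the largest number $2^j\xi$ such that at most $\varepsilon'n$ learners have $\ell_i^*<s$. Call those learners *exceptional*. More than $\varepsilon'n$ learners have $\ell_i^*<2s$. With probability $\Omega(\varepsilon'/\mathcal L)$, the trial draws this $s$ and one of the latter learners. It then starts with
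$$r=\|w-w^*\|\le\varrho.\tag{14}$$

If $r\le\varepsilon s/(16\kappa)$, then (4) gives
$$\|u(w)\|\le2\varepsilon'+4\kappa r/s\le\varepsilon/2,\tag{15}$$
and the test succeeds. So the trial stops if (14) is preserved throughout.

**One step.** If $r\le\varrho/2$, every choice with $\|v\|\le1$ preserves (14). Otherwise it suffices that $\langle v,\Delta\rangle\ge\theta r$, because then
$$\|\Delta-\theta\varrho v/2\|^2\le\varrho^2-\theta^2\varrho r+\theta^2\varrho^2/4\le(1-\theta^2/4)\varrho^2.$$
Call such a $v$ *good*.

Let $S_i=\max(\ell_i^*,s)$. For an exceptional learner, (5) holds with $S_i$ in place of $\ell_i^*$ once $3r$ is subtracted from its right side. Indeed, its left side is at least $-2r$, while $t_i\le2$ and $r\le3s$.

If the test has failed, then $\|u\|\ge\varepsilon/2$, so $3\varepsilon'\le2\theta\|u\|$. We also have $\|u\|\le\frac1n\sum_it_i$ and $1/(24\sqrt\kappa)\ge4\theta$. Averaging over learners gives
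$$\langle u,\Delta\rangle\ge2\theta r\|u\|+\frac1n\sum_i\frac{r^2/12-\kappa\langle u_i,\Delta\rangle^2}{S_i}.$$
If the last sum is nonnegative, rule (a) is good, since rounding changes $u/\|u\|$ by at most $0.4\theta$.

Otherwise, let $\pi_i^*\propto1/S_i$. Then $\sum_i\pi_i^*\langle u_i,\Delta/r\rangle^2\ge1/(12\kappa)$, and after rounding,
$$\sum_i\pi_i^*\langle\tilde u_i,\Delta/r\rangle^2\ge\frac1{16\kappa}.\tag{16}$$
By (4), $\pi_i\ge\pi_i^*/\big(2(1+\kappa r/s)^2\big)$. There are two regimes.

- *Suppose $\varrho>s/\kappa$.* By (16), the indices with $|\langle\tilde u_i,\Delta\rangle|\ge\theta r$ have $\pi^*$-mass at least $1/(16\kappa)-\theta^2\ge1/(17\kappa)$. Since $r\le3s$, rule (b) is good with probability $\Omega(\kappa^{-3})$.
- *Suppose $\varrho\le s/\kappa$.* Then $\pi_i\ge\pi_i^*/8$. Before truncation, the vector in rule (c) has $\mathbb E\|v\|^2\le1/16$, and $\langle v,\Delta/r\rangle$ is a centered Gaussian of variance at least $1/(2048\kappa)\ge\theta^2$. So rule (c) is good with probability at least $0.158-1/16>0.09$.

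**The bound in $\kappa$.** A trial has $O(\kappa\log\kappa)$ steps in the first regime and $O(\kappa\log(1/\varepsilon))$ in the second. Multiplying the conditional probabilities, it stops with probability at least
$$\mathcal L^{-1}(\kappa^{\log\kappa}/\varepsilon)^{-O(\kappa)}.$$
Independent repetition gives the first bound.

**The bound in $d$.** After initialization, test one uniform point in the ball of radius $4s$ around $w$. Given a successful initialization, (15) shows that the test succeeds with probability at least $(\varepsilon/(64\kappa))^d$. Repetition gives the second bound.

**The bound in $n$.** Let $\delta=\varepsilon/(32\kappa)$ and $1+\mu_i^*=\ell_i^*/\xi$. Enumerate each $1+\mu_i$ among $O(\mathcal L/\delta)$ powers of $1+\delta$. One of these choices satisfies
$$1+\mu_i^*\le1+\mu_i\le(1+\delta)(1+\mu_i^*)\qquad\text{for all }i.$$
For each choice, run the iteration of Section 3.1 with accuracy $\delta\xi$ and test the result. This takes $O(\kappa\mathcal L)$ rounds per choice.

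For the correct choice, (6) gives $\|T(w^*)\|\le\delta\xi$. By (1), the result is within $3\delta\xi/\lambda$ of $w^*$. Since $\frac1n\sum_i1/\ell_i^*\le(1+\delta)\lambda/\xi$, (4) gives
$$\|u\|\le12\kappa\delta(1+\delta)\le\varepsilon/2.$$
The test succeeds, which proves the third bound.

In all three procedures, each transmitted quantity has a ratio of magnitude to required accuracy of at most $e^{O(\mathcal L)}$. Thus $O(d(\mathcal L+\log d))$ bits per message suffice. ∎
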